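# Growth Traps or Common Shocks? Identification and Optimal Estimation in Panels with Interactive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a growth regression indexed by income, the index is the accumulated outcome, and over a fixed horizon the factor loadings cannot be estimated consistently. We determine when the relation between growth and income can nevertheless be separated from unknown common factors. In a varying coefficient model with Brownian shocks, the growth curve is identified up to a constant outside an explicit finite-dimensional family, whatever the factors and loadings. We characterize all the exceptions. Linear divergence is always observationally equivalent to linear convergence with one more factor, and certain poverty traps are equivalent to fixed effects. Convergence clubs cannot be mimicked. Away from the exceptional family, we construct an estimator that attains the minimax rate of the model without factors. It requires no condition on factor strength, no stationarity and no completeness assumption.

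*Keywords:* Growth Regressions, Interactive Fixed Effects, Poverty Traps, Identification, Minimax Rate

*JEL classification:* C14, C23, O47

## 1 Introduction

Whether a country's income affects its subsequent growth is a central question of empirical growth analysis (Durlauf and Johnson, 1995; Kraay and McKenzie, 2014). Feng, Gao and Peng (2019) address it by letting the coefficients of a growth regression vary with initial income while controlling for unobserved factors. They report a pattern consistent with a middle income trap. Interpreting such a pattern raises three problems.

The first problem is feedback. Log income is the sum of past growth rates. It is therefore not independent of the errors, nor is it plausibly stationary, although their theory assumes both.

The second problem is the horizon. Over a few decades, accumulated shocks are as large as the effects of systematic growth differentials. The loadings then cannot be estimated consistently, and the factors may be weak. Estimates are sensitive to the treatment of this heterogeneity: Pesaran and Smith (2026) obtain convergence speeds from below 1% to about 11%.

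The third problem is identification. A country may stay poor because it is poor, or because it loads badly on common shocks. This is the problem of state dependence versus heterogeneity (Heckman, 1981), with heterogeneity whose time profile and dimension are unknown.

Existing results cover parts of this setting. Bai (2009) and Moon and Weidner (2017) treat linear models with strong factors, and Armstrong, Weidner and Zeleneev (2022) allow weak factors. Su and Zhang (2013) and Zhang (2026) study nonparametric dynamics in long, weakly dependent panels. Rücker, Vogt and Linton (2026) study additive models whose regressors have a factor structure. In short panels, Hu and Shum (2012) and Freyberger (2018) obtain nonparametric identification from completeness conditions. Bai and Mones (2025) identify the linear autoregression for almost all configurations of a known number of factors. In mixed-effects diffusions (Delattre, 2020), the way the effects enter the drift is usually taken as known. We know of no earlier classification of the nonlinear dynamics that unknown factors can mimic, and no optimal estimator in this setting.

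This paper provides both. Theorem 3.1 lists all observationally equivalent growth curves, with no restriction on the number of factors or the distribution of the loadings. Theorem 3.2 gives an estimator with the rate $N^{-s/(2s+1)}$ for curves of smoothness $s$, uniformly over bounded factor structures. This rate is optimal even without factors, the case studied by Comte and Genon-Catalot (2020). Theorem 3.3 adds confidence sets, selection and discrete-time data.

Several ingredients are borrowed. The exceptional curves are the drifts of Beneš (1981), whose link to random drifts and shared bridges appears in Rogers and Pitman (1981) and Benjamini and Lee (1997). Our contribution is to show that there are no others. Our moments combine integration by parts on path space (cf. Rœlly and Thieullen, 2002) with rank restrictions in the spirit of Holtz-Eakin, Newey and Rosen (1988), Ahn, Lee and Schmidt (2013) and Blanchard et al. (2006). They are a form of functional differencing (Bonhomme, 2012). Lemma A.5 adapts the scaling argument of Simon (1997).

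Section 2 presents the model, Section 3 gives the results, and Section 4 concludes. Appendix A states preliminary lemmas and proves the theorems. Appendix B proves the lemmas.

## 2 A Varying Coefficient Growth Model with Factor Structure and Feedback

Primes denote derivatives in income, dots denote derivatives in time, and $\top$ denotes transposition.

### 2.1 Feedback

Let $z_{it}$ be log income and let $x_i\in\mathbb R^p$ contain characteristics fixed over the sample period, such as an intercept, geography or religion. Taking lagged income as the index of development gives

$$z_{it}-z_{i,t-1}=T^{-1}\{x_i^\top\beta_0(z_{i,t-1})+\gamma_i^\top f_t\}+T^{-1/2}\varepsilon_{it},\qquad t=1,\dots,T. \tag{2.1}$$

The scaling makes systematic growth and shocks comparable over the sample. For instance, uncorrelated annual shocks with standard deviation 0.065, the figure for growth in Feng, Gao and Peng (2019), accumulate to a standard deviation of 0.48 in 55 years. A growth differential of one percentage point accumulates to 0.55.

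We work with the continuous-time version

$$dz_{it}=\{x_i^\top\beta_0(z_{it})+\gamma_i^\top f_t\}\,dt+dW_{it},\qquad t\in[0,1], \tag{2.2}$$

where the $W_i$ are independent Brownian motions, independent of the covariates, loadings and initial incomes. We treat the factors as nonrandom and return to (2.1) in Section 3.3.

Call $g=x^\top\beta_0$ the *growth curve*, and write $\Gamma_t=\gamma^\top f_t$. A constant added to $\beta_0$ is absorbed by one constant factor. Hence at most the shape of $\beta_0$ can be identified.

### 2.2 A Trap That Is a Fixed Effect

Let $g(z)=\alpha\tanh(\alpha z)$ and $\Gamma=0$. Countries below zero tend to decline and countries above it tend to grow. Now instead let $g=0$ and $f_t=1$, with $\gamma=\pm\alpha$ having conditional probabilities $e^{\pm\alpha z_0}/\{2\cosh(\alpha z_0)\}$.

Given $z_0$, both models have the density $e^{-\alpha^2/2}\cosh(\alpha z_1)/\cosh(\alpha z_0)$ relative to Brownian motion. No amount of data distinguishes them.

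### 2.3 Moments That Eliminate the Factors

A *test* is a bounded function $\psi(x,z)$ of the covariates and the path. It is Lipschitz in the path for the uniform norm and almost surely has a linear directional derivative $\partial\psi[\cdot]$. For a candidate curve $\tilde g$ and $a\in L^2[0,1]$, define

$$U(\psi,a;\tilde g)=\psi\int_0^1a_t\{dz_t-\tilde g(z_t)\,dt\}-\partial\psi[u],\qquad \dot u_t=\tilde g'(z_t)u_t+a_t,\quad u_0=0. \tag{2.3}$$

Here $u$ is the response of income to the shock profile $a$ under the candidate curve. Gaussian integration by parts, given in (A.1) below, shows that at the true curve

$$E\,U(\psi,a;g)=E[\psi\gamma]^\top\int_0^1f_ta_t\,dt. \tag{2.4}$$

Thus any matrix of these moments, with rows indexed by $\psi$ and columns by $a$, has rank at most the number of factors. This holds exactly, however weak the factors are.

## 3 Identification and Estimation

### 3.1 Identification

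Fix $x$. A *structure* consists of a curve $g\in C^2(\mathbb R)$ with bounded derivative, finitely many factors in $L^2[0,1]$, and an arbitrary joint law of $(z_0,\gamma)$. Two structures are *equivalent* if they give the same law of $(z_t)_{t\le1}$.

Call $g$ a *Riccati curve* on an interval if, for some constant $c$, the function $(g+c)'+(g+c)^2$ is a polynomial of degree at most two there. This five-parameter family contains the affine functions.

**Theorem 3.1.**

1. *Suppose two equivalent structures have curves $g$ and $\tilde g$, and $g-\tilde g$ is not constant. After exchanging labels if necessary, $\tilde g$ is affine with some slope $b$, and one of the following holds:*

   (a) *$g$ is affine with slope $-b$;*

   (b) *$g$ is not affine, its factor term $\Gamma$ almost surely equals a constant $c$, and for some $c_1,c_2$,*
   $$(g+c)'(z)+(g(z)+c)^2=b^2z^2+c_1z+c_2\qquad\text{for all }z. \tag{3.1}$$

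2. *Every structure with $\Gamma\equiv c$ that satisfies (3.1), with $b\ge0$, is equivalent to one with an affine curve of slope $-b$ and the single factor $e^{bt}$.*

3. *Every structure with an affine curve of slope $b>0$ and $r$ factors is equivalent to one with slope $-b$ and $r+1$ factors.*

The theorem has three implications.

First, a nonlinear curve is identified up to a constant whenever countries differ in their factor terms. The linear case, on which the convergence debate has concentrated, is the fragile one: by part 3, the data cannot establish divergence unless the factors are restricted. This is consistent with Bai and Mones (2025), who fix the number of factors and take them to be generic.

Second, convergence clubs cannot be mimicked, because in case (b) the function $g+c$ crosses zero from above at most once. To see this, note that $g'$ equals the right side of (3.1) at every zero of $g+c$. If $b\ne0$, this side is strictly convex. It cannot be nonpositive at two downcrossings and nonnegative at an upcrossing between them. If $b=0$, then $c_1=0$, as shown in the proof, and $g$ is monotone.

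Third, conditioning on $x$ identifies $\beta_0$ up to a constant vector, provided the values of $x$ with non-Riccati curves do not almost surely lie in a proper subspace.

### 3.2 Estimation

Fix $A\ge2$ and set $I_0=(-1,1)$, $I=(-A,A)$ and $J=(-2A,2A)$. The loss is

$$\|h\|_*=\inf_{c\in\mathbb R^p}\|h-c\|_{L^2(I)}.$$

For an integer $s\ge3$, let $\mathcal B$ be the set of $\beta:\mathbb R\to\mathbb R^p$ with $\|\beta(0)\|\le L$ and weak derivatives of orders $1,\dots,s$ bounded by $L$. Let $\operatorname{dist}(g,\mathcal R)$ be the uniform distance on $I$ from $g$ to the Riccati curves on $I$.

**Assumption 1.** *Model (2.2) holds for $i=1,\dots,N$ with $\beta_0\in\mathcal B$ and at most $r$ factors. The $x_i$, $\gamma_i$, $z_{i0}$ and $f$ are nonrandom, and $\|x_i\|$, $|z_{i0}|$ and $|\gamma_i^\top f_t|$ are at most $L$.*

**Assumption 2.** *The smallest eigenvalue of $N^{-1}\sum_ix_ix_i^\top\operatorname{dist}(x_i^\top\beta_0,\mathcal R)^2$ is at least $c_0>0$.*

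Assumption 1 allows any relation between loadings, covariates and initial incomes. The factors may be discontinuous, weak or absent, and they may change with $N$. Assumption 2 keeps the curves away from the exceptional family and does not involve the factors. Section 2.2 shows that some such condition is needed.

The estimator has three ingredients.

*Windows.* A window $\ell=(c_\ell,\delta_\ell)$ has $\delta_\ell\in\{2^{-1},2^{-2},\dots\}$, $c_\ell\in\delta_\ell\mathbb Z$ and $c_\ell+\delta_\ell J\subset J$. Note that $\sum_\ell\delta_\ell^2<\infty$. The rescaled path
$$z^\ell_{it}=(z_{i,1/2+\delta_\ell^2t}-c_\ell)/\delta_\ell,\qquad t\in[0,1],$$
satisfies (2.2) with coefficient $\beta_0^\ell$, where $\beta^\ell(v)=\delta_\ell\beta(c_\ell+\delta_\ell v)$, and with at most $r$ factors.

*Tests.* Let $\zeta\in C^\infty(\mathbb R)$ be positive on $J$ and zero elsewhere, and put $\chi(z)=\zeta(\max_tz_t)\,\zeta(\min_tz_t)$. We use the following sequences:

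- $\Delta_1,\Delta_2,\dots$ are the dyadic subintervals of $[0,1]$.
- $e_1,e_2,\dots$ are the sines and cosines of rational linear combinations of the entries of $x$ and of finitely many $z_t$ at rational dates. Each is scaled down to be 1-Lipschitz in $z$.
- $P_0,P_1,\dots$ are the orthonormal polynomials on $J$.

For a truncation parameter $m$, the tests are

$$2^{-k}\chi e_k\qquad\text{and}\qquad2^{-k}\chi\,x_j\int_{\Delta_k}P_l(z_t)\,dt,\qquad k\ge1,\ j\le p,\ l<m.$$

The directions $a$ are the functions $2^{-k}1_{\Delta_k}$, $k\ge1$.

*Objective.* Let $\widehat M_\ell(\beta)$ be the matrix of sample averages of $U(\psi,a;x_i^\top\beta^\ell)$ evaluated at $(x_i,z_i^\ell)$, with rows indexed by tests and columns by directions. Let $[M]_r$ be the Frobenius distance from $M$ to the matrices of rank at most $r$. Define

$$\widehat Q(\beta)=\sum_\ell\delta_\ell^2\,[\widehat M_\ell(\beta)]_r,\qquad\widehat\beta\in\arg\min_{\beta\in\mathcal B}\widehat Q(\beta). \tag{3.2}$$

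The objective depends only on $\beta|_J$ and is almost surely continuous in the $C^1$ norm, so a measurable minimizer exists. Neither the factors nor the loadings are estimated.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. The constants $C$ below depend only on $p,r,s,L,A,c_0$ and the choice of tests.*

1. *If $m=\lceil N^{1/(2s+1)}\rceil$, then $E\|\widehat\beta-\beta_0\|_*\le CN^{-s/(2s+1)}$.*

2. *If $\beta_0$ is a polynomial of degree less than $m$ on $J$, and (3.2) is restricted to such coefficients, then $E\|\widehat\beta-\beta_0\|_*\le C\sqrt{m/N}$.*

3. *Suppose the covariates and some $\beta^\circ$ satisfy the assumptions with $(L/2,2c_0)$ in place of $(L,c_0)$. Then, for large $N$, every estimator has maximal risk at least $C^{-1}N^{-s/(2s+1)}$ over the coefficients satisfying the assumptions, even if $\Gamma=0$ is known.*

Unknown factors therefore cost nothing in the rate. In particular, a polynomial specification of fixed degree is estimated at the rate $N^{-1/2}$.

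### 3.3 Inference, Selection and Discrete Time

**Theorem 3.3.** *Let $m=\lceil N^{1/(2s+1)}\rceil$.*

1. *There is a constant $C_1$, depending only on $p,s,L,A$ and the tests, such that under Assumption 1 alone the set*
   $$\mathcal C=\{\beta\in\mathcal B:\widehat Q(\beta)\le C_1\alpha^{-1}\sqrt{m/N}\}$$
   *contains $\beta_0$ with probability at least $1-\alpha$, for every $N$. If Assumption 2 also holds, then $E\sup_{\beta\in\mathcal C}\|\beta-\beta_0\|_*\le C\alpha^{-1}N^{-s/(2s+1)}$.*

2. *Let Assumptions 1 and 2 hold, and let $t_NN^{s/(2s+1)}\to\infty$. Suppose every nonzero $\|\beta_{0j}\|_*$ is at least $2t_N$. Then, with probability tending to one, $\{j:\|\widehat\beta_j\|_*>t_N\}$ is the set of coefficients that vary on $I$.*

3. *Let the data follow (2.1) with independent $N(0,1)$ errors and $N=O(T)$, and otherwise satisfy Assumptions 1 and 2. Place observation $t$ at date $t/T$ and join consecutive observations by independent Brownian bridges. Then $\|\widehat\beta-\beta_0\|_*=O_P(N^{-s/(2s+1)})$.*

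Part 1 gives a conservative test of any hypothesis on the shape of the curve, including the absence of a trap. It remains valid where identification fails. The condition $N=O(T)$ in part 3 also appears in Assumption 3 of Feng, Gao and Peng (2019).

## 4 Conclusion

Over a fixed horizon, common factors can imitate the effect of income on growth only within the family described in Theorem 3.1. Away from that family, the shape of the growth curve can be estimated as fast as if there were no factors.

The results assume Gaussian shocks with a common known variance and a fixed number of time-invariant covariates. The constant in the risk bound comes from a compactness argument and is not explicit. We have not provided an efficient algorithm for (3.2) or a limit distribution. We also give no rates near the Riccati family, where the linear results of Moon, Perron and Phillips (2007) suggest slower convergence.

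## Appendix A: Preliminary Lemmas and Proofs of the Theorems

### A.1 Basic Identities

When $x$ is fixed, or inside an expectation, a vector-valued function $h$ stands for the scalar function $x^\top h$. Put $g=x^\top\beta$ and $\tilde g=x^\top\tilde\beta$. The process $u$ is always given by (2.3).

Let $v$ be adapted and square integrable, and let $\dot w=g'(z)w+v$ with $w_0=0$. Then $w$ is the derivative of $z$ when $W$ is shifted in the direction $\int v\,dt$. The duality formula of Malliavin calculus (Nualart, 2006, Section 1.3), applied given $(x,z_0,\gamma)$, states that

$$E\,\partial\psi[w]=E\Big[\psi\int_0^1v_t\,dW_t\Big]. \tag{A.1}$$

Taking $v=a$ proves (2.4). For a function $h$, define

$$B(\psi,a;h)=E\Big[\psi\int_0^1a_th(z_t)\,dt+\partial\psi[w]\Big],\qquad\dot w=g'(z)w+h'(z)u,\quad w_0=0.$$

Subtracting the equations for $u$ under $g$ and $\tilde g$ gives

$$E\{U(\psi,a;\tilde g)-U(\psi,a;g)\}=B(\psi,a;g-\tilde g). \tag{A.2}$$

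For $h\in C^2$, put $q=\tfrac12h''+gh'+\tilde g'h$. By (A.1) and Itô's formula for $u_th(z_t)$, we have $B(\psi,a;h)=E[\psi\xi_a]$, where

$$\xi_a=\int_0^1ah(z)\,dt+\int_0^1h'(z)u\,dW=h(z_1)u_1-\int_0^1u_t\{q(z_t)+h'(z_t)\Gamma_t\}\,dt. \tag{A.3}$$

Choose $f$ to be an orthonormal basis of the factor space $\mathcal F$. By Girsanov's theorem and Bayes' rule,

$$\mu_t(z):=E[\Gamma_t\mid x,z]=f_t^\top\nabla K(S),\qquad S=\int_0^1f_t\{dz_t-g(z_t)\,dt\}, \tag{A.4}$$

where $K(S)=\log E[\exp(\gamma^\top S-\|\gamma\|^2/2)\mid x,z_0]$ for a nonrandom argument $S$. The function $K$ is finite and smooth.

Let $\bar\xi_a(z)$ be the right side of (A.3) with $\mu$ in place of $\Gamma$. It is a continuous function of the pair $(z,\int f\,dz)$. Given $(x,z_0)$, the law of $z$ is equivalent to Wiener measure. The support of the pair therefore contains its value at every Lipschitz path starting at $z_0$. We call this the *support property*.

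### A.2 Preliminary Lemmas

**Lemma A.1.** *Fix $x$ and $z_0$. Let $g,\tilde g\in C^1$ and $h\in C^2$ on an open interval containing $z_0$. Suppose there is a finite-dimensional $\mathcal V\subset L^2[0,1]$ such that $\bar\xi_a(z)=0$ for all $a\perp\mathcal V$ and all Lipschitz paths in the interval that start at $z_0$.*

1. *If neither $g$ nor $\tilde g$ is affine, then $h$ is constant.*
2. *If $\tilde g$ and $h$ are affine, then $q$ is constant.*
3. *If $\tilde g$ is affine and $h$ is not, then $q+ch'$ is constant for a unique $c$, and $\mu(z)\equiv c$ for some path. If also $g$ is not affine, then $\Gamma\equiv c$ almost surely given $(x,z_0)$.*

The remaining lemmas concern estimation. A *local model* consists of $\beta,\tilde\beta$ on $J$ and a probability law $\pi$ of types $(x,\Gamma,\rho)$. We require, for a fixed constant $L_1$, that:

- $\beta$ and $\tilde\beta$ have $W^{3,\infty}(J)$ norm at most $L_1$;
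- $\|x\|$, $\|\Gamma\|_\infty$ and $\|\rho\|_{W^{2,\infty}(J)}$ are at most $L_1$, and $\rho\ge1/L_1$;
- $\int xx^\top d\pi$ has smallest eigenvalue at least $1/L_1$;
- $\Gamma$ lies almost surely in a space of dimension at most $r$.

In a local model, $E$ integrates over the type, over $z_0$ with the finite measure $\rho(v)\,dv$ on $J$, and over the solution of $dz=(g(z)+\Gamma)\,dt+dW$. All tests vanish outside $\Omega=\{z_t\in J\text{ for all }t\}$, so the continuation of $g$ outside $J$ is irrelevant.

For functions of income, $\|\cdot\|$ is the $L^2(J)$ norm, and a capital letter denotes the primitive vanishing at zero. Write

$$Y_t^h=\int_0^th'(z_\tau)\,d\tau,\qquad\psi_\Delta^\phi=\chi\int_\Delta\phi(z_t)\,dt.$$

Let $\mathbf B(h)$ be the matrix of $B(\psi,a;h)$ over the tests and directions of Section 3.2. Let $\Pi_m$ project onto polynomials of degree less than $m$, and put

$$D(h)=[\mathbf B(h)]_{2r+1}+\|h-\Pi_mh\|.$$

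**Lemma A.2.** *In every local model, the following hold for $h,\phi\in C^1(\bar J)$ and $\|a\|_{L^2}\le1$.*

1. *$E[1_\Omega\sup_t|Y_t^h|^k]\le C_k\|h\|^k$ for every $k\ge1$.*
2. *$|B(\psi,a;h)|\le C\|h\|\sup_{z:\,h(z_\cdot)\not\equiv0}(|\psi|+\|\partial\psi\|)$ for $\psi=\chi e$, where $e$ is a smooth function of $x$ and finitely many $z_t$.*
3. *$|B(\psi_\Delta^\phi,a;h)|\le C\|\phi\|\|h\|$, and*
$$\Big|B(\psi_\Delta^\phi,a;h)-E\Big[\chi\int_\Delta\phi'(z_t)w_t\,dt\Big]\Big|\le C\|\Phi\|_\infty\|h\|.$$

*In particular, $B$ extends by continuity to $h\in L^2(J)$.*

**Lemma A.3.** *Consider a sequence of local models, truncation parameters $m_n$, and $h_n\in C^1(\bar J)$ with $\|h_n\|$ bounded and $D_n(h_n)\to0$. Along a subsequence, the models converge to a local model and $h_n\to h$ in $L^2_{\rm loc}(J)$, where $h\in C^2(J)$. In the limit model, the hypothesis of Lemma A.1 holds for almost every $x$ and every $z_0\in J$.*

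Return to the sample, and let $M_\ell=E\widehat M_\ell$. For $\tilde\beta\in\mathcal B$, put

$$d=\sum_\ell\delta_\ell^2[M_\ell(\tilde\beta)]_r+m^{-s}.$$

In the polynomial case of Theorem 3.2(2), omit the term $m^{-s}$.

**Lemma A.4.** *Let Assumption 1 hold.*

1. *The variable $R=\sum_\ell\delta_\ell^2\sup_{\beta\in\mathcal B}\|\widehat M_\ell(\beta)-M_\ell(\beta)\|_F$ satisfies $ER\le C_1\sqrt{m/N}$.*
2. *If Assumption 2 also holds, each window defines a local model with coefficients $\beta_0^\ell,\tilde\beta^\ell$ and a common $L_1$. For $h=\beta_0-\tilde\beta-c$, with any $c\in\mathbb R^p$, we have $D_\ell(h^\ell)\le C\delta_\ell^{-3}d$.*

**Lemma A.5.** *Under Assumptions 1 and 2, every $h$ as in Lemma A.4 satisfies $\|h\|_{L^2(I)}\le C(\|h\|_{L^2(I_0)}+d)$.*

### A.3 Proofs of the Main Theorems

**Proof of Theorem 3.1.**

(1). Put $h=g-\tilde g$, and let $a$ be orthogonal to the factors of both structures. The integrals $\int a(dz-g\,dt)$ and $\int a(dz-\tilde g\,dt)$ are both Gaussian under the common law of $z$. Hence $\xi_a$ is integrable. Both moments in (A.2) vanish, so $E[\psi\xi_a]=0$ for all tests, and $\bar\xi_a=0$ almost surely.

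Use a countable dense set of such $a$ and the support property. It follows that Lemma A.1 applies on $\mathbb R$ for almost every $z_0$.

By its first part, one curve is affine. Label it $\tilde g$, with slope $b$. Here

$$q=\tfrac12(g'+g^2-\tilde g'-\tilde g^2)'. \tag{A.5}$$

If $g$ is affine with slope $b_1\ne b$, the second part gives $q'=b_1^2-b^2=0$, which is (a). Otherwise, the third part gives $\Gamma\equiv c$ and shows that $q+ch'$ is constant. Integrating this relation yields (3.1).

(2). Replace $g+c$ by $g$. If $b>0$, translate $z$ so that $c_1=0$. If $b=0$, then $c_1=0$ automatically. Indeed, the positive function $\exp\int g$ solves $y''=(c_1z+c_2)y$, and for $c_1\ne0$ every solution has zeros.

Put $k(z)=\exp\int_0^z\{g(v)+bv\}\,dv$ and $\theta=(b+c_2)/2$. Equation (3.1) becomes $\frac12k''-bzk'=\theta k$. By Girsanov's theorem, the law of $z$ has density $e^{-\theta}k(z_1)/k(z_0)$ relative to the diffusion with drift $-bz$.

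Set $\tau(t)=\int_0^te^{2bv}dv$ and $V(\tau(t),y)=e^{-\theta t}k(e^{-bt}y)$. Then $V$ is positive and solves $V_\tau+\frac12V_{yy}=0$ on $(0,\infty)\times\mathbb R$. By Widder (1963), every such function has the form
$$V(\tau,y)=\int\exp(\gamma y-\gamma^2\tau/2)\,\nu(d\gamma)$$
for a measure $\nu$. Monotone convergence extends this formula to $\tau=0$.

Since $e^bz_1-z_0=\int_0^1e^{bt}(dz+bz\,dt)$, the density above equals

$$\int\exp\Big\{\gamma\int_0^1e^{bt}(dz+bz\,dt)-\tfrac12\gamma^2\tau(1)\Big\}\,\frac{e^{\gamma z_0}\nu(d\gamma)}{k(z_0)}.$$

This is the density of the structure with drift $-bz+\gamma e^{bt}$ and conditional loading law $e^{\gamma z_0}\nu(d\gamma)/k(z_0)$.

(3). Translate so that $g(z)=bz$. Write $z_t=z_t^\circ+\gamma^\top F_t$, where $dz^\circ=bz^\circ dt+dW$, $\dot F=bF+f$ and $F_0=0$. Given $z_0$, the process $z^\circ$ is independent of $\gamma$. By part 2 it can be represented with drift $-bz^\circ+\gamma^\circ e^{bt}$. Then $z$ has drift $-bz+\gamma^\circ e^{bt}+\gamma^\top(\dot F+bF)$. ∎

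**Proof of Theorem 3.2.** We first prove the deterministic inequality

$$\|\tilde\beta-\beta_0\|_*\le Cd\qquad\text{for every }\tilde\beta\in\mathcal B. \tag{A.6}$$

Suppose it fails along a sequence of designs, candidates and truncation parameters. Let $h_n$ be the difference of the coefficients, centered to have mean zero on $I_0$, and put $\epsilon_n=\|h_n\|_{L^2(I_0)}$. By Lemma A.5, $d_n/\epsilon_n\to0$ and $h_n/\epsilon_n$ is bounded in $L^2(I)$.

Apply Lemmas A.3 and A.4 to the window $(0,1/2)$, which covers $I$, and undo the rescaling. Along a subsequence, $h_n/\epsilon_n$ converges to some $h\in C^2(I)$ with mean zero and norm one on $I_0$. We may assume that $\epsilon_n\to\epsilon\ge0$. The limiting coefficients satisfy

$$\beta-\tilde\beta=\epsilon h+\text{constant}\quad\text{on }I.$$

Assumption 2 passes to the limit because its integrand is continuous.

Take $x$ for which Lemma A.1 applies and $g$ is not a Riccati curve on $I$. Then $g$ is not affine. Suppose $\tilde g$ were affine. Then $\epsilon>0$, the function $x^\top h$ is not affine, and $\epsilon q$ equals the right side of (A.5) up to a constant. Lemma A.1(3) would make $g$ a Riccati curve, a contradiction.

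So neither curve is affine, and $x^\top h$ is constant by Lemma A.1(1). Such $x$ span $\mathbb R^p$, so $h$ is constant. This contradicts its normalization and proves (A.6).

(1) and (2). By (2.4), $[M_\ell(\beta_0)]_r=0$. Since $[\cdot]_r$ is 1-Lipschitz,
$$\widehat Q(\widehat\beta)\le\widehat Q(\beta_0)\le R.$$
Hence $d\le2R+m^{-s}$ at $\tilde\beta=\widehat\beta$, and the last term is absent in the polynomial case. Now use (A.6) and Lemma A.4(1).

(3). Take $\Gamma=0$ and $m=\lceil N^{1/(2s+1)}\rceil$. Let $\varphi\ne0$ be smooth, supported in $(0,1)$, with integral zero. Add
$$\kappa m^{-s}\sum_{j=0}^{m-1}\sigma_j\varphi(mz-j),\qquad\sigma\in\{0,1\}^m,$$
to the first component of $\beta^\circ$. For small $\kappa$, all these coefficients satisfy the assumptions.

By Girsanov's theorem, their pairwise Kullback–Leibler divergences are at most $C\kappa^2Nm^{-2s}\le C\kappa^2m$. The Varshamov–Gilbert bound gives at least $2^{m/8}$ of them that are separated by $\kappa m^{-s}/C$ in $\|\cdot\|_*$. Fano's inequality completes the proof (Tsybakov, 2009, Section 2.6). ∎

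**Proof of Theorem 3.3.**

(1). Coverage follows from $\widehat Q(\beta_0)\le R$ and Markov's inequality. Every $\tilde\beta\in\mathcal C$ has $d\le C_1\alpha^{-1}\sqrt{m/N}+R+m^{-s}$, so (A.6) gives the second claim.

(2). This follows from Theorem 3.2(1) and Markov's inequality.

(3). We use the interpolation device of Milstein and Nussbaum (1998). The interpolated paths solve (2.2) with step-function factors and with the argument of $\beta_0$ frozen at the last observation. Let $P$ be their law, and let $P'$ be the law without freezing. Girsanov's theorem gives

$$\mathrm{KL}(P\|P')=\tfrac12\sum_iE_P\int_0^1\big[x_i^\top\{\beta_0(z_{it})-\beta_0(z_{i,\lfloor Tt\rfloor/T})\}\big]^2dt\le CN/T.$$

For any event $\mathcal E$, we have $P(\mathcal E)\le\{\mathrm{KL}(P\|P')+\log2\}/\log\{1/P'(\mathcal E)\}$. Apply this to the event that the error exceeds a large multiple of $N^{-s/(2s+1)}$. ∎

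## Appendix B: Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** For a path $z$, let $\lambda$ solve

$$\dot\lambda_t=q(z_t)+h'(z_t)\mu_t-\tilde g'(z_t)\lambda_t,\qquad\lambda_1=h(z_1).$$

Integrating the derivative of $\lambda u$ gives $\bar\xi_a=\int a\lambda\,dt$. Hence $\lambda\in\mathcal V$ for every path. Replace $\mathcal V$ by its absolutely continuous members. Let $\mathcal V^+\subset L^1$ be spanned by the constants, $\mathcal F$, $\mathcal V$ and the derivatives of the members of $\mathcal V$.

There are disjoint finite unions of closed intervals $\mathcal T_1,\mathcal T_2,\mathcal T_3\subset(0,1)$ such that a member of $\mathcal V^+$ vanishing on any one of them vanishes almost everywhere. Indeed, take

$$\mathcal T_i=\bigcup_{k=0}^{n-1}\Big[\frac{k+i/4}n,\frac{k+i/4+1/8}n\Big].$$

As $n\to\infty$, $\int_{\mathcal T_i}|y|\to\frac18\int_0^1|y|$ uniformly on the unit sphere of $\mathcal V^+$, so any large $n$ will do.

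If $z$ equals a constant $v$ on some $\mathcal T_i$, it follows that

$$\dot\lambda_t=q(v)+h'(v)\mu_t-\tilde g'(v)\lambda_t\quad\text{for almost every }t\in[0,1]. \tag{B.1}$$

Given $v_1,v_2$, call a path *admissible* if it equals $v_1$ on $\mathcal T_1$ and $v_2$ on $\mathcal T_2$.

(1). Choose $v_1,v_2$ with $\tilde g'(v_1)\ne\tilde g'(v_2)$. Subtracting the two versions of (B.1) gives $\lambda=k_0+k_1\mu$ on every admissible path, with fixed constants $k_0,k_1$. If $k_1=0$, then $h(z_1)=k_0$ for every terminal value, as required.

If $k_1\ne0$, then $\mu$ has a continuous version. Choose a vector $e_*$ such that $e_*^\top\gamma$ is the value at $t=1$ of $f^\top\gamma$ whenever the latter has a continuous version. Then

$$h(z_1)=k_0+k_1e_*^\top\nabla K(S).$$

Let $t^*=\max(\mathcal T_1\cup\mathcal T_2)$. Differentiating in a Lipschitz direction $\theta$ that vanishes on $[0,t^*]$ gives

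$$h'(z_1)\theta_1=k_1\int_0^1\varphi_t\{\dot\theta_t-g'(z_t)\theta_t\}\,dt,\qquad\varphi=f^\top\nabla^2K(S)e_*\in\mathcal F.$$

Therefore $\varphi_t=k_1^{-1}h'(z_1)\exp\int_t^1g'(z_\tau)\,d\tau$ on $(t^*,1)$.

Suppose $h'(z_1)\ne0$ for some terminal value. Keep that value, and set the path equal to an arbitrary $v$ on a fixed subinterval of $(t^*,1)$. The restriction of $\mathcal F$ to this subinterval then contains $e^{-g'(v)t}$ for every $v$. Since $g'$ takes infinitely many values, this contradicts $\dim\mathcal F<\infty$. Hence $h'=0$.

(2) and (3). Let $z=v_i$ on $\mathcal T_i$ for $i=1,2,3$. As $\tilde g'$ is constant, (B.1) shows that $q(v_i)+h'(v_i)\mu_t$ does not depend on $i$. If $h'$ is constant, so is $q$.

Otherwise, fix $v_1,v_2$ with $h'(v_1)\ne h'(v_2)$. Then $\mu$ equals the same constant $c$ on every admissible path. Varying $v_3$ shows that $q+ch'$ is constant.

Finally, suppose the conditional law of $\gamma$ is nondegenerate. The range of $\nabla^2K(S)$ is the span of the differences of its support points, so it is nonzero and does not depend on $S$. Take a nonzero $e_*$ in this range, and put $\varphi=f^\top e_*$. Choose an interval of $\mathcal T_3$ on which $\varphi\not\equiv0$.

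The vector $\nabla K(S)$ is constant on admissible paths. Differentiating it gives $\int\varphi\{\dot\theta-g'(z)\theta\}\,dt=0$ for every $\theta$ supported in the chosen interval. Thus $\dot\varphi=-g'(z)\varphi$ there for every admissible path, which forces $g$ to be affine. If $g$ is not affine, the conditional law is therefore degenerate and $\Gamma=\mu\equiv c$. ∎

**Proof of Lemma A.2.** Let $E^0$ refer to Brownian motion with Lebesgue initial measure on $J$, independent of the type. Given the type, the density of $E$ relative to $E^0$ on $\Omega$ is

$$\rho(z_0)\exp\Big[G(z_1)-G(z_0)+\int_0^1\Gamma\,dz-\tfrac12\int_0^1\{g'(z)+(g(z)+\Gamma)^2\}\,dt\Big]. \tag{B.2}$$

All its positive and negative moments on $\Omega$ are uniformly bounded. By Hölder's inequality, it suffices to bound moments under $E^0$.

Up to the exit time from $J$, Itô's formula gives

$$Y_t^h=2\{H(z_t)-H(z_0)\}-2\int_0^th(z)\,dz. \tag{B.3}$$

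The occupation formula and the moments of Brownian local time bound every $L^k$ norm of $\int_0^1(1_Jh^2)(z_t)\,dt$ by $C_k\|h\|^2$. The Burkholder–Davis–Gundy inequality now proves (1), also with the supremum taken up to the exit time.

Next, $w_t=\int_0^t\exp\{\int_\tau^tg'(z)\}\,u_\tau\,dY_\tau^h$. The integrand has bounded variation, so $\sup|w|\le C\sup|Y^h|$. The integrand defining $B$ vanishes on paths along which $h$ vanishes. This proves (2).

For (3), $\int_\Delta\phi(z)\,dt$ is an increment of $Y^\Phi$. Part (1) therefore bounds all terms of $B$ except $E[\chi\int_\Delta\phi'w\,dt]$ by $C\|\Phi\|_\infty\|h\|$.

For the remaining term, use $\phi'(z)\,dt=2\,d\Phi(z)-2\phi(z)\,dz$ and $\Phi h'=(\Phi h)'-\phi h$. They give

$$\tfrac12\int_\Delta\phi'w\,dt=\big[\Phi w\big]_\Delta-\int_\Delta\Phi g'w\,dt-\int_\Delta u\,dY^{\Phi h}+\int_\Delta u\phi h\,dt-\int_\Delta\phi w\,dz.$$

Stopped at the exit time, each term has $L^2$ norm at most $C\|\phi\|\|h\|$. ∎

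**Proof of Lemma A.3.**

*Step 1: limits.* Give $\Gamma$ the weak-star topology and $\rho$ the uniform topology. The space of types is then compact. Pass to a subsequence along which $\pi_n$ converges weakly, the coefficients converge in $C^2(\bar J)$, and $h_n\rightharpoonup h$ in $L^2(J)$.

The dimension restriction survives in the limit. It is equivalent to the almost sure vanishing of $\det(\int\Gamma^{(i)}a_j\,dt)_{i,j\le r+1}$, for independent types and all $a_j$ in a countable dense set. These determinants are continuous. The limit is therefore a local model.

*Step 2: strong convergence.* If $m_n$ is bounded along a subsequence, $h_n$ approaches a finite-dimensional space, and the claim is immediate. Otherwise let $m_n\to\infty$ and put $\phi_n=\Pi_{m_n}(h_n-h)$. Then $\phi_n\rightharpoonup0$, $\Phi_n\to0$ uniformly, and $h_n-\phi_n\to h$ in $L^2(J)$.

Take consecutive dyadic intervals $\Delta^1,\dots,\Delta^{2r+2}$ of a common fixed length. Make them short enough that $|\tilde g'-2g'|u\le\frac12$ on $\Delta^j$ when $a=1_{\Delta^j}$. Consider the square matrix with entries

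$$B_n(\psi^{\phi_n}_{\Delta^j},1_{\Delta^k};h_n).$$

It is bounded, and it is obtained from $\mathbf B_n(h_n)$ by bounded row and column operations. Since $D_n(h_n)\to0$, its determinant tends to zero.

Replacing $h_n$ by $\phi_n$ changes each entry by $o(1)$. Indeed, Lemma A.2(3) lets us approximate $h_n-\phi_n$ by a fixed smooth function. For that function the entry tends to zero by (A.3), because $\psi^{\phi_n}_{\Delta^j}\to0$ in $L^2$.

By Lemma A.2(3) again, the entries equal $E_n[\chi\int_{\Delta^j}\phi_n'w^k\,dt]+o(1)$, where $w^k$ is formed from $\phi_n$ and $a=1_{\Delta^k}$. For $k>j$, $w^k$ vanishes on $\Delta^j$. The matrix is thus triangular up to $o(1)$, and some fixed diagonal entry tends to zero along a subsequence.

On the corresponding interval, $\dot u=\tilde g'u+1$ and $\dot w=g'w+\phi_n'u$. Hence, path by path,

$$\phi_n'w=\frac d{dt}\Big(\frac{w^2}{2u}\Big)+\frac{w^2}{2u^2}\{1+(\tilde g'-2g')u\}.$$

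Since $w^2/u$ vanishes at the left endpoint, we obtain $E_n[\chi\int_{\Delta^j}(w/u)^2dt]\to0$.

On the second half $\Delta$ of this interval, $u$ is bounded away from zero, and

$$Y_t^{\phi_n}-Y_\tau^{\phi_n}=\Big[\frac wu\Big]_\tau^t+\int_\tau^tw\Big(\frac{\dot u}{u^2}-\frac{g'}u\Big).$$

It follows that $E_n[\chi\iint_{\Delta^2}(Y_t^{\phi_n}-Y_\tau^{\phi_n})^2]\to0$. The Cauchy–Schwarz inequality and the moment bounds for (B.2) give the same limit under $E_n^0$.

Extend the vector function $\phi_n$ by zero, and put $X_t=\int_0^t\phi_n(z)\,dz$. By (B.3),

$$E_n^0\Big[\chi\iint_{\Delta^2}\{x^\top(X_t-X_\tau)\}^2\Big]\to0. \tag{B.4}$$

For $\tau<t$, the matrices

$$Z_n=(X_t-X_\tau)(X_t-X_\tau)^\top-\int_\tau^t(\phi_n\phi_n^\top)(z_v)\,dv$$

are bounded in $L^2(E^0)$. We claim that they converge weakly to zero.

It suffices to test them against a bounded function of $z_0$ times $\exp(\int k\,dz-\frac12\int k^2dt)$, with $k$ a step function. Under this change of measure, $X_t-X_\tau$ is a martingale increment plus $\int_\tau^tk\phi_n(z)\,dv$. The last term tends to zero in $L^2$ by Itô's formula, because $\Phi_n\to0$ uniformly. Itô's isometry proves the claim.

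In particular, $E^0[\chi Z_n]\to0$. Thus (B.4) still holds when the square is replaced by $\int_\tau^t(x^\top\phi_n(z_v))^2dv$. The resulting $\chi$-weighted occupation density is bounded below on compact subsets of $J$, and $\int xx^\top d\pi_n$ is uniformly positive definite. Therefore $\phi_n\to0$, and $h_n\to h$, in $L^2_{\rm loc}(J)$.

*Step 3: the limiting equation.* For $\psi=\chi e_k$ and fixed $a$, we claim that $B_n(\psi,a;h_n)\to B(\psi,a;h)$.

With one fixed smooth function in place of $h_n$ and $h$, this follows from (A.3). Indeed, the path depends continuously on $z_0$, $g$ and $\int_0^\cdot\Gamma\,dt$. By Step 2 and Lemma A.2(2), only the part of $h_n$ supported within $\epsilon$ of $\partial J$ remains to be controlled. On paths that come this close to the boundary, $\chi$ and $\|\partial\chi\|$ are $O(\epsilon)$. That part therefore contributes $O(\epsilon)$, which proves the claim.

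All minors of order $2r+2$ of the matrix $(B(\chi e_k,1_{\Delta_j};h))_{k,j}$ consequently vanish. Hence there is a finite-dimensional $\mathcal V$ such that

$$B(\chi e,a;h)=0\qquad\text{for all }a\perp\mathcal V \tag{B.5}$$

and all $e=e_k$. Trigonometric approximation in $C^1$ on compact sets extends (B.5) to all smooth functions $e$ of $x$ and finitely many $z_t$ at rational dates.

*Step 4: smoothness.* Write $z=v+y$, with $v=z_0$, and put $\sigma=\int f\,dy$. Let $\Lambda(v,y,\sigma)>0$ be the average of (B.2) over types given $x$. As functions of $v$, both $\Lambda$ and $\Lambda\mu_t$ have $W^{2,\infty}$ norms at most $Ce^{C\|\sigma\|}$, uniformly in $t$. The functions $u_t$ and $g(v+y_t)$ are also bounded in $W^{2,\infty}$.

Thus, for $h\in L^2$, the expression $\Lambda\bar\xi_a(v+y)$ defines a distribution in $v$ on the set where $v+y$ stays in $J$. The function $\chi(v+y)$ is smooth in $v$ and vanishes to infinite order at the ends of this set. Integrating by parts twice in $v$ shows that $B(\chi e,a;h)=E[\chi e\bar\xi_a]$ extends to $h\in L^2$, with the $v$-integral read as a distributional pairing.

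In (B.5), take $e$ to be a function of $(x,y)$ times a function of $v$, and use countable dense families. We find that the distribution vanishes for almost every $(x,y)$.

Its pairing with a fixed test function is continuous in $(y,\sigma)$. Indeed, translations are continuous in $L^2$, and the coefficients converge uniformly while remaining bounded in $W^{2,\infty}$. By the support property, for almost every $x$,

$$\bar\xi_a(v+y)=0\quad\text{as a distribution in }v, \tag{B.6}$$

for all Lipschitz $y$ with $y_0=0$ and all $a\perp\mathcal V$.

Fix a nonzero step function $a\perp\mathcal V$ and a point $v_0\in J$. Along the constant path $v_0$, the function $u$ is not identically zero. Choose $t_1<t_2$ with $\int_{t_1}^{t_2}u\,dt\ne0$. Let $y$ be flat on $[t_1,t_2]$ and have a small slope $\epsilon>0$ elsewhere. The integral $\int_{t_1}^{t_2}u\,dt$ remains nonzero for $v$ near $v_0$, uniformly for small $\epsilon$.

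On the sloped parts, integrate $u_th''(v+y_t)$ by parts in $t$. Equation (B.6) then expresses $h''(v+\epsilon t_1)$ through translates of $h$ and $h'$ and their integrals over $t$. All coefficients are bounded in $W^{2,\infty}$.

Since $v_0$ is arbitrary, $x^\top h\in L^2_{\rm loc}$ implies successively that $x^\top h$ belongs to $H^1_{\rm loc}$, $H^2_{\rm loc}$ and $C^2$. These $x$ span $\mathbb R^p$, so $h\in C^2(J)$. Equation (B.6) now holds pointwise, which is the hypothesis of Lemma A.1. ∎

**Proof of Lemma A.4.** The density $\rho_i(v)$ of $z_{i,1/2}$ is the $N(z_{i0},1/2)$ density at $v$ times the expectation of the exponential in (B.2). Here the exponential is taken on $[0,1/2]$, along a Brownian bridge from $z_{i0}$ to $v$.

This bridge is affine in $v$. The curve $g$ has linear growth and three bounded derivatives, and the term $-\frac12\int(g+\Gamma)^2$ is nonpositive. Differentiation under the expectation therefore bounds $\|\rho_i\|_{W^{2,\infty}(J)}$ uniformly. Jensen's inequality bounds $\rho_i$ below on $J$.

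For window $\ell$, let $\pi$ be the empirical law of the types

$$\big(x_i,\ \delta_\ell\Gamma_{i,1/2+\delta_\ell^2\,\cdot},\ \rho_i(c_\ell+\delta_\ell\,\cdot)\big).$$

For functionals vanishing outside $\Omega$, the average sample expectation is $\delta_\ell$ times the expectation under this law of types.

(1). On $\Omega$, each entry $U(\psi,a;\tilde g)$ with $a$ an indicator is bounded, and is Lipschitz in $\tilde\beta$ for the $C^1(\bar J)$ norm. For $\psi=\chi e_k$ the constant is nonrandom. For $\psi=\psi_\Delta^\phi$ it is at most $C(\sup|Y^\phi|+\sup|Y^\Phi|)$, because $u$ has bounded variation and

$$\partial\psi[u]=\partial\chi[u]\int_\Delta\phi(z)\,dt+\chi\int_\Delta u\,dY^\phi.$$

Sum over the weighted entries and use Lemma A.2(1), whose proof does not involve the eigenvalue condition. The matrix of country $i$ has an envelope and Lipschitz constant $F_i$, in Frobenius norm, with $EF_i^2\le Cm$.

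Now symmetrize. Given the data, the Kahane–Khintchine inequality shows that the norms of the increments of the symmetrized sum are sub-Gaussian, with scale $(\sum_iF_i^2)^{1/2}$ times the $C^1$ distance. The $\epsilon$-entropy of $\mathcal B$ in $C^1(\bar J)$ is $O(\epsilon^{-1/2})$, so its entropy integral is finite. Chaining (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.7) gives

$$E\sup_{\beta\in\mathcal B}\|\widehat M_\ell(\beta)-M_\ell(\beta)\|_F\le C\sqrt{m/N},$$

uniformly in $\ell$. Sum with the weights $\delta_\ell^2$.

(2). Since $\operatorname{dist}(x_i^\top\beta_0,\mathcal R)$ is bounded, Assumption 2 bounds the smallest eigenvalue of $N^{-1}\sum x_ix_i^\top$ from below. Each window is therefore a local model.

By (A.2),
$$M_\ell(\tilde\beta)-M_\ell(\beta_0)=\delta_\ell\mathbf B_\ell(\beta_0^\ell-\tilde\beta^\ell).$$
The matrix $M_\ell(\beta_0)$ has rank at most $r$, and $\mathbf B_\ell$ maps a constant function to a matrix of rank at most one. Hence
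$$\delta_\ell[\mathbf B_\ell(h^\ell)]_{2r+1}\le[M_\ell(\tilde\beta)]_r\le\delta_\ell^{-2}d.$$
Finally, Jackson's theorem gives $\|h^\ell-\Pi_mh^\ell\|\le Cm^{-s}$. In the polynomial case this term is zero. ∎

**Proof of Lemma A.5.** We first show that, for every $\eta>0$, there is $\eta'>0$ with the following property. In every local model in which $\beta$, $\beta'$, $\tilde\beta'$ and $\Gamma$ are bounded by $\eta'$, and for every $m$ and $h\in C^1(\bar J)$,

$$\inf_P\|h-P\|_{L^2(-3,3)}\le\eta\|h\|+D(h)/\eta', \tag{B.7}$$

where $P$ ranges over polynomials of degree at most two.

Otherwise there is a sequence with $\eta'\to0$, $\|h_n\|=1$ and $D_n(h_n)\to0$, for which the left side is at least $\eta$. In the limit given by Lemma A.3, we have $g=\tilde g'=\mu=0$ and $q=h''/2$. Parts 2 and 3 of Lemma A.1 show that $h$ has degree at most two. This contradicts the strong convergence on $(-3,3)$ and proves (B.7).

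Every window with $\delta_\ell\le\delta_0(\eta)$ satisfies the smallness condition. We may take $\delta_0\le1/8$ dyadic. Rescaling (B.7) and using Lemma A.4(2) gives

$$\inf_P\|h-P\|_{L^2(c_\ell-3\delta_\ell,\,c_\ell+3\delta_\ell)}\le\eta\|h\|_{L^2(c_\ell+\delta_\ell J)}+C_\eta\delta_\ell^{-4}d. \tag{B.8}$$

Partition $J$ into the maximal dyadic intervals $O$ satisfying

$$|O|\le\inf_{v\in O}\min\{\delta_0,\operatorname{dist}(v,\partial J)/(10A)\}.$$

Number them consecutively as $O_j$, $j\in\mathbb Z$, with $O_0=[0,\delta_0]$. The left endpoint and length of each $O_j$ define a window.

The function inside the infimum is $1/(10A)$-Lipschitz. Hence every interval of the partition that meets this window has length between $|O_j|/2$ and $2|O_j|$. In particular, there are at most $n_0=\lceil8A+2\rceil$ such intervals, and $|O_j|\ge\delta_02^{-|j|}$.

Put $y_j=\|h\|_{L^2(O_j)}$. The norm of a quadratic on $O_{j\pm1}$ is at most an absolute constant times its norm on $O_j$. Thus (B.8) gives

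$$y_{j\pm1}\le C_0y_j+C_0\eta\sum_{|i-j|\le n_0}y_i+C_\eta16^{|j|}d,$$

with $C_0$ absolute.

Let $\lambda_0=\max(4C_0,16)$ and $\bar y=\sup_j\lambda_0^{-|j|}y_j<\infty$. Choose $\eta$ so that $C_0\eta(2n_0+1)\lambda_0^{n_0}\le1/4$. Applying the last inequality outward from $j=0$ gives

$$\bar y\le y_0+\bar y/2+Cd.$$

Since $O_0\subset I_0$ and a fixed finite number of the $O_j$ cover $I$, the lemma follows. ∎
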